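# Bayes-Optimal Domain Adaptation with Coupled Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A target domain often contains features that never occur in the labeled source data. How many source labels does it take to use those features *optimally*? The theory of coupled subspaces answers this when one linear predictor is exactly right in both domains and the coupling is given. We answer it for the nonlinear Bayes predictor in an arbitrary $k$-state bag-of-words model, with the coupling learned from unlabeled target data. If the shared features carry a fraction $\lambda$ of the information in a word, then $(k/\epsilon)^{O(1/\lambda^2)}$ source labels give excess target error $\epsilon$. The bound is independent of vocabulary size and document length, and the states need not be separated or linearly independent. For bounded likelihood ratios the exponent improves to $O(1/\lambda)$, which we prove optimal up to a logarithmic factor. Our main tool is a reverse data processing inequality for mixtures.

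## 1 Introduction

A sentiment classifier trained on book reviews has no weight for the phrase *a breeze*, which is strong evidence in a review of a kitchen appliance. Unlabeled appliance reviews can supply that weight, because the phrase co-occurs with shared words such as *excellent* [4]. Blitzer, Kakade and Foster [1], whose example this is, turned the idea into a theory. They assume that $\mathbb E[Y|X]$ is the same linear function in both domains and that a predictive projection of the target features is known. Their excess target risk is $\sum_i 1/(n\lambda_i)$, where the eigenvalues $\lambda_i$ measure how well the source covers the projected space.

Hidden state models are a standard justification for such projections [2], but their best predictor is generally nonlinear. In these models the novel words matter because they resolve the hidden state more sharply than the shared words can. The learner must therefore label distinctions that are blurred in every labeled example. It must also work with a model fitted to unlabeled data, although recovering $k$ unseparated states can take exponentially many samples [18].

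We show that both difficulties have a polynomial price.

1. **Transfer is stable.** For any mixture of $k$ word distributions, target error is at most $\mathrm{poly}(k)$ times a power of source error. The power is controlled by a coupling coefficient $\lambda$, which corresponds to the smallest eigenvalue in [1].
2. **Any good fit to the unlabeled data will do.** One convex regression on the posteriors of that fit approaches the Bayes predictor. The fitted states need not resemble the true ones.
3. **The eigenvalue belongs in the exponent.** For bounded likelihood ratios, the worst-case number of labels is $(k/\epsilon)^{\tilde\Theta(1/\lambda)}$. In the linear theory, $1/\lambda$ is only a multiplicative factor.

Our results differ from divergence bounds [3, 14] in that the excess error tends to zero even when the supports are nearly disjoint. Transfer exponents [9] postulate an inequality like the first result, whereas we derive one. Guarantees for contrastive representations either have no domain shift [21] or assume cluster structure [10]. Prediction from covariates that are noisier in training than in testing has been studied for additive measurement error [5].

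The closest mathematics is population recovery, where a distribution on binary strings is learned from erased or noisy copies. Moitra and Saks [15] introduced analytic continuation there, and Polyanskiy, Suresh and Wu [17] made it sharp. De, Saks and Tang [6], building on Lovett and Zhang [12], obtained polynomial bounds for $k$ noisy strings. Our components are arbitrary distributions, so they can be arbitrarily close, and their individual weights cannot be recovered at a polynomial cost. The new step is to construct the analytic family with an online learning algorithm [8, 11].

## 2 Setting

A document $X$ is a finite sequence of words, and its label is $Y\in[-1,1]$. The target vocabulary has $d$ words. Let $[w]=w$ for a word shared by both domains, and $[w]=\star$ for any other word. Applying this map to each word of $X$ gives its *shared part* $[X]$. The proofs allow any map $w\mapsto[w]$, so a "word" may also be a block of features, some of them novel.

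We write $\|\cdot\|$ for the $\ell_1$ norm and $[P]$ for the image of a signed measure $P$ under $x\mapsto[x]$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Let $P_t$ be the law of a target document. We want to learn

$$f^*(x)=\mathbb E_t[Y\mid X=x].$$

We measure error by $\mathbb E_t|f-f^*|$. For $|f|\le1$, twice this quantity bounds the excess square loss. For $Y=\pm1$, it bounds the excess classification error of $\operatorname{sgn}f$.

**Assumption 1.** *(Identical Tasks on Shared Features) The function $f_s^*(z)=\mathbb E[Y\mid [X]=z]$ is the same in both domains. The source and target probabilities of each shared part $z$ are within a factor $\kappa$ of each other.*

The naive algorithm learns $f_s^*$ and ignores novel words. Section 4 gives examples where this is barely better than guessing, while the Bayes error is at most $1/25$.

### 2.1 Unsupervised Learning and Hidden States

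We use the usual mixture model for text [16].

**Assumption 2.** *(Hidden States) A target example has a hidden state $H\in\{1,\dots,k\}$ with law $\nu$. Its length is an independent $\mathrm{Poisson}(L)$ variable. Given $H=h$, its words are independent with law $\theta_h$, and $\mathbb E[Y\mid H=h,X]=g_h$.*

Let $P_h$ be the law of a document in state $h$, and put $P_\mu=\sum_h\mu_hP_h$ for $\mu\in\mathbb R^k$. With products of vectors taken coordinatewise,

$$P_t=P_\nu,\qquad f^*P_t=P_{g\nu}.\tag{1}$$

If two states differ only in their novel words, source labels cannot tell us which is positive. The next assumption excludes this quantitatively.

**Assumption 3.** *(Coupling) There is $\lambda\in(0,1]$ such that, for every prior on $H$, every real function $\phi$, and a single word $w\sim\theta_H$,*

$$\operatorname{Var}\,\mathbb E\big[\phi(H)\,\big|\,[w]\big]\ \ge\ \lambda\,\operatorname{Var}\,\mathbb E\big[\phi(H)\,\big|\,w\big].$$

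This condition is relative. Both sides may be arbitrarily small, and $k$ may exceed the number of shared words.

Let $B\in[1,\infty]$ be the smallest number such that $\theta_h\le B\theta_{h'}$ for all $h,h'$. Our exponents depend on

$$\alpha=\max\{\lambda^2,\ \lambda/B\}.$$

To relate $\lambda$ to [1], fix a prior with full support and mean word distribution $\theta$. The functions $w\mapsto\mathbb E[\phi(H)|w]$ form the subspace found by canonical correlation analysis between two words of a document. Let $\psi(w)$ list an orthonormal basis of this subspace in $L^2(\theta)$. For single-word inputs, the covariance matrices of [1] become

$$\Sigma_t=I,\qquad \Sigma_{s\to t}=\sum_{w\text{ shared}}\theta(w)\psi(w)\psi(w)^\top .$$

Assumption 3 holds if $\Sigma_{s\to t}\succeq\lambda I$ for every such prior. This matrix inequality says that $\sum_{w\text{ shared}}v(w)^2/\theta(w)\ge\lambda\sum_wv(w)^2/\theta(w)$ on the span of the $\theta_h$. When $B$ is finite, it therefore suffices to check one prior, at the cost of a factor $B^2$.

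## 3 Generalization under the Coupled Posterior

The algorithm first fits a $k$-state model $(\hat\nu,\hat\theta)$ to unlabeled target documents. We mark the measures of this model with hats, and require only that $\|\hat P_{\hat\nu}-P_t\|\le\eta$ for an accuracy parameter $\eta\le1$.

Let $\Pi_t(x)\in\mathbb R^k$ be the fitted posterior over states given a whole document. Let $\Pi_s(z)$ be the fitted posterior given only a shared part. On inputs of fitted probability zero, set both to $\hat\nu$. Put $R=\eta^{-1/4}$ and

$$\Phi=\Big\{\phi\in[-R,R]^k:\ \sum_j\hat\nu_j\phi_j^2\le1\Big\}.$$

Given $n$ labeled source examples, we train on one posterior and predict with the other:

$$\hat\phi\in\arg\min_{\phi\in\Phi}\sum_{i=1}^n\ell\big(\phi\cdot\Pi_s([x_i])-y_i\big),\qquad \hat f(x)=\operatorname{clip}_{[-1,1]}\big(\hat\phi\cdot\Pi_t(x)\big).\tag{2}$$

Here $\ell$ is the Huber loss, equal to $u^2/2$ for $|u|\le3$ and to $3|u|-9/2$ otherwise. Thus (2) is a convex program in $k$ variables.

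Suppose for a moment that the model is exact, and take $\mu=(\phi-g)\nu/2$. Then $2\|[P_\mu]\|$ is the error of $\phi$ on shared parts, and $2\|P_\mu\|$ is its error on whole documents. Data processing gives $\|[P_\mu]\|\le\|P_\mu\|$. Our first theorem goes the other way.

**Theorem 4.** *(Stable Transfer) Let $\theta_1,\dots,\theta_k$ satisfy Assumption 3. For every $L$ and every $\mu\in\mathbb R^k$ with $\|\mu\|\le1$,*

$$\|P_\mu\|\le(2k)^C\,\big\|[P_\mu]\big\|^{\alpha/1260}.$$

*Proof.* We build measures $M_{\mu,a}$ that depend analytically on $a$ and equal $P_\mu$ at $a=1$. They will be small for real $a$ near zero and controlled on a complex region. Discard any word that has probability zero in every state.

*Step 1: the family.* While reading a document $x=(x_1,\dots,x_N)$, keep a weight $\omega_i(h,j)$ for each state $h$ and integer $j\ge1$. Start from $\omega_0(h,j)=2^{-j}/k$, and set

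$$q_i=\frac{\sum_{h,j}2^{-j}\omega_{i-1}(h,j)\,\theta_h}{\sum_{h,j}2^{-j}\omega_{i-1}(h,j)},\qquad u_{h,i}=\frac{\theta_h(x_i)}{q_i(x_i)}-1,$$

$$\omega_i(h,j)=\omega_{i-1}(h,j)\,(1+2^{-j}u_{h,i}).$$

This is the Prod forecaster with multiple learning rates [8, 11]. Since $u_{h,i}\ge-1$, the weights stay positive. Hence $q_i$ is a strictly positive word distribution determined by $x_1,\dots,x_{i-1}$.

The definition of $q_i$ gives $\sum_{h,j}2^{-j}\omega_{i-1}(h,j)u_{h,i}=0$, so the weights always sum to one. Consequently, for every document and all $h,j$,

$$\prod_{i=1}^N(1+2^{-j}u_{h,i})\le k2^j.\tag{3}$$

For $a\in\mathbb C$ define

$$M_{h,a}(x)=\frac{e^{-L}L^N}{N!}\prod_{i=1}^N\big(a\,\theta_h(x_i)+(1-a)\,q_i(x_i)\big),\qquad M_{\mu,a}=\sum_h\mu_hM_{h,a}.$$

For $a\in[0,1]$, each $M_{h,a}$ is a probability distribution. We have $M_{h,1}=P_h$, and $Q=M_{h,0}$ does not depend on $h$. For all $a$, we have $M_{h,a}=Q\prod_i(1+au_{h,i})$.

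*Step 2: small real $a$.* We claim that

$$\|M_{\mu,a}\|^2\le\big\|[P_\mu]\big\|\qquad\text{for }0<a\le\sqrt\alpha.\tag{4}$$

The argument is an adaptive form of tensorization for less noisy channels (see [13]). By scaling, it suffices to treat $\|\mu\|=1$.

Draw $H\sim|\mu|$, let $\phi=\operatorname{sgn}\mu_H$, and draw a length $N$. Given $(H,N)$, independently draw $\tilde X$ from $M_{H,a}$ and $Z$ from $[P_H]$, both of length $N$. For an observation $O$, put $V(O)=\mathbb E\big(\mathbb E[\phi|O]^2\big)$. Then

$$\|M_{\mu,a}\|^2=\big(\mathbb E\,|\mathbb E[\phi|\tilde X]|\big)^2\le V(\tilde X),\qquad V(Z)\le\mathbb E\,|\mathbb E[\phi|Z]|=\big\|[P_\mu]\big\|.$$

It remains to prove $V(\tilde X)\le V(Z)$. Fix $N$, and replace the words of $Z$ by those of $\tilde X$ from left to right.

At position $i$, condition on $G=(\tilde X_{<i},Z_{>i})$. Let $p$ be the resulting posterior on $H$, and set

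$$\theta=\sum_hp_h\theta_h,\qquad v=\sum_hp_h\big(\operatorname{sgn}\mu_h-\mathbb E[\phi|G]\big)\theta_h.$$

Since $q_i$ is determined by $G$,

$$\operatorname{Var}\big(\mathbb E[\phi|G,\tilde X_i]\mid G\big)=\sum_{w:\theta(w)>0}\frac{a^2v(w)^2}{a\theta(w)+(1-a)q_i(w)}.$$

The denominator is at least $a\theta(w)$. It is also at least $\theta(w)/B$, because $q_i$ and $\theta$ are both mixtures of the $\theta_h$. For $a\le\sqrt\alpha$ we have $\min\{a,a^2B\}\le\lambda$, so the sum is at most $\lambda\sum_wv(w)^2/\theta(w)$.

By Assumption 3 with prior $p$, this is at most $\operatorname{Var}(\mathbb E[\phi|G,Z_i]\mid G)$. No replacement increases $V$, which proves (4).

*Step 3: complex $a$.* Let $\rho=19/20$, and consider the lens

$$\Omega=\{a=\beta+i\gamma:\ |\gamma|<\beta-\rho|a|^2\}.$$

It contains $(0,1]$. Its points satisfy $0<\beta<1/\rho$ and $|\arg a|<\pi/4$. Lemma 9 in the appendix shows that

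$$|1+au|\le(1+bu)^{\beta/b}\qquad\text{for }a\in\Omega,\quad u\ge-1,\quad 0<b\le\beta^2/100.\tag{5}$$

Choose $b=2^{-j}\in(\beta^2/200,\beta^2/100]$. Multiplying (5) over the words and using (3) gives

$$|M_{h,a}(x)|\le Q(x)\exp\Big(\frac{200}{\beta}\log\frac{200k}{\beta^2}\Big)\le Q(x)\exp\big(K\operatorname{Re}a^{-3/2}\big),$$

where $K=C\log(2k)$. The last step uses $\operatorname{Re}a^{-3/2}\ge\cos(3\pi/8)(\sqrt2\beta)^{-3/2}$ and $\sqrt\beta\log(200k/\beta^2)\le C\log(2k)$.

*Step 4: continuation.* Define

$$F(a)=e^{-Ka^{-3/2}}\sum_x\operatorname{sgn}(P_\mu(x))\,M_{\mu,a}(x).$$

With the prefactor included, the term at $x$ has modulus at most $Q(x)$. So $F$ is analytic on $\Omega$ and $|F|\le1$. Also $F(1)=e^{-K}\|P_\mu\|$. By (4), $|F|\le\delta:=\|[P_\mu]\|^{1/2}$ on $(0,\sqrt\alpha]$.

The lens can be written as $|\operatorname{Im}(1/a)|<\operatorname{Re}(1/a)-\rho$. Hence $\zeta(a)=(1/a-\rho)^{-2}$ maps it conformally onto the right half-plane. We have $\zeta(1)=400$, and the image of $(0,\sqrt\alpha]$ contains $(0,\alpha]$. The function

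$$\tilde F(\xi)=F\Big(\zeta^{-1}\big(\sqrt{\xi^2+\alpha^2}\big)\Big)$$

is therefore analytic and bounded by $1$ on the right half-plane. It extends continuously to the segment $(-i\alpha,i\alpha)$, where its modulus is at most $\delta$.

For any such function, the two-constants theorem [19, §4.3] gives $|\tilde F(\xi)|\le\delta^{(2/\pi)\arctan(\alpha/\xi)}$ at real $\xi>0$. At $\xi=\sqrt{400^2-\alpha^2}$, this reads

$$F(1)\le\delta^{(2/\pi)\arcsin(\alpha/400)}\le\delta^{\alpha/630}.\qquad\square$$

We next show that a fitted model can stand in for the true one, without any matching between their states.

**Lemma 5.** *(Soundness) Suppose $\|\hat P_{\hat\nu}-P_\nu\|\le\eta$, and let $\tau=(2k)^C\eta^c$. For every $\phi$ with $\sum_h\nu_h\phi_h^2\le1$, there is a $\phi'$ with $\sum_j\hat\nu_j\phi_j'^2\le1$ such that*

$$\|P_{\phi\nu}-\hat P_{\phi'\hat\nu}\|\le\tau.$$

*The same holds with the two models exchanged.*

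*Proof.* We first show that the models nearly agree on pairs of documents drawn from a common state.

Take all $2k$ word distributions. Generate documents of mean length $2L$, and mark each word with an independent fair bit. Declare a word shared when its mark is $0$. Assumption 3 then holds with $\lambda=1/2$.

Given the state, the marks split the document into two independent documents of mean length $L$. Its shared part can be simulated from the first of these, by inserting an independent $\mathrm{Poisson}(L)$ number of stars at random positions. Theorem 4 with $\mu=(\nu,-\hat\nu)/2$, together with data processing, gives

$$\Big\|\sum_h\nu_hP_h\otimes P_h-\sum_j\hat\nu_j\hat P_j\otimes\hat P_j\Big\|\le2(4k)^C\eta^{1/5040}\le\tau^2.\tag{6}$$

The set $\{P_{\phi\nu}:\sum_h\nu_h\phi_h^2\le1\}$ is compact and convex. Its support function at a bounded $f$ is $(\sum_h\nu_hP_h(f)^2)^{1/2}$, where $P_h(f)$ is the mean of $f$. The same formula holds for the fitted model.

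Testing (6) against $f\otimes f$ shows that the two support functions differ by at most $\tau$ whenever $|f|\le1$. By Hahn–Banach, every point of either set is within $\ell_1$ distance $\tau$ of the other set. $\square$

Our main theorem combines these two facts.

**Theorem 6.** *(Generalization) Suppose Assumptions 1–3 hold. Fix any $k$-state model with $\|\hat P_{\hat\nu}-P_t\|\le\eta$, and run (2) on $n\ge1/\eta$ independent source examples. Then, in expectation over these examples,*

$$\mathbb E\,\mathbb E_t|\hat f-f^*|\le(2k\kappa)^C\eta^{c\alpha}.$$

The proof is in Appendix A. The fitted model need not satisfy Assumption 3, and (2) uses none of $\lambda$, $B$ or $\kappa$.

**Corollary 7.** *(Sample Sizes) Under Assumptions 1–3, with $k$ and $L$ known, expected target error $\epsilon\in(0,1)$ is achievable with no target labels from*

$$n=(2k\kappa/\epsilon)^{C/\alpha}\ \text{ source labels and }\ m=d\log(2+L)\,(2k\kappa/\epsilon)^{C/\alpha}\ \text{ unlabeled target documents.}$$

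*Proof.* Changing a word distribution by $u$ in $\ell_1$ changes the document law by at most $Lu$. Discretizing $\nu$ and the $\theta_h$ therefore gives an $\eta/5$-net $\mathcal N$ of $k$-state models, with $\log|\mathcal N|\le Ckd\log((2+L)/\eta)$.

With probability $1-\eta$, the minimum distance estimate over $\mathcal N$ has error at most

$$3\min_{P\in\mathcal N}\|P-P_t\|+C\sqrt{\log(|\mathcal N|/\eta)/m}$$

[7, Chapter 6]. This is at most $\eta$ once $m\ge Ckd\log((2+L)/\eta)/\eta^2$. Failure adds at most $2\eta$ to the expected error. Apply Theorem 6 with $\eta=(\epsilon/2k\kappa)^{C/\alpha}$. $\square$

The generalization bound of [1] has the faster rate $1/n$ for square loss, under linearity and with the projection given. Neither set of assumptions contains the other. The next section shows that a rate whose exponent vanishes with $\lambda$ is unavoidable in our setting.

## 4 Lower Bounds and Scope

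### 4.1 The Exponent Is Necessary

**Theorem 8.** *(Optimality) Let $\lambda\le1/27000$, $\epsilon\le1/10$ and $k\ge\log(1/\epsilon)/\lambda$. Suppose a learner has expected excess classification error at most $\epsilon$ on every problem satisfying Assumptions 1–3 with $\kappa=1$ and $B\le2$. Then it needs*

$$n\ \ge\ \frac1{15}\max\Big\{k^{c/(\lambda\log(1/\lambda))},\ \ \epsilon^{-c/\lambda}\Big\}$$

*source labels, even if it is given $\nu$ and every $\theta_h$.*

*Proof.* We use Le Cam's two-point method with matched moments.

*The construction.* Identify the states with finitely many points $h\in\mathbb R^r$. A word has a type $(j,\pm)$, with $j\le r$, drawn with probability

$$\frac{1\pm h_j\sqrt{r/L}}{2r}.$$

Each type has a shared spelling, used with probability $\lambda$, and a novel spelling. Assumption 3 holds with equality, and $B\le2$ for large $L$. The source examples are distributed as $([X],Y)$.

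Let $T_j$ be $\sqrt{r/L}$ times the count of type $(j,+)$ minus the count of type $(j,-)$ in a target document. In state $h$, it has mean $h_j$ and variance $1$.

The Poisson generating function gives

$$\sum_z\frac{[P_h](z)\,[P_{h'}](z)}{[P_0](z)}=e^{\lambda h\cdot h'}.$$

Suppose $\|\mu\|=1$, that $\mu$ annihilates all polynomials of degree below $D$, and that $\lambda\|h\|_2^2\le D/e^2$ on its support. By Cauchy–Schwarz,

$$\big\|[P_\mu]\big\|^2\le\sum_{h,h'}\mu_h\mu_{h'}e^{\lambda h\cdot h'}\le\sum_{j\ge D}\frac{(D/e^2)^j}{j!}\le2e^{-D}.$$

Take $\nu=|\mu|$, and consider the two labelings $Y=\pm\operatorname{sgn}\mu_H$. They have the same unlabeled model. The laws of one labeled source example are at total variation distance $\|[P_\mu]\|$. If $n\le e^{D/2}/15$, the two samples are therefore at distance at most $1/10$.

For any classifier, the two excess errors are nonnegative and sum to $\|P_\mu\|$. Under one of the labelings, the learner's expected excess error is thus at least $0.45\|P_\mu\|$. We now make two choices of $\mu$.

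*Dependence on $k$.* Put

$$A=\lfloor1/(27000\lambda)\rfloor,\qquad r=\lfloor\log k/\log(6A)\rfloor\ge1,\qquad D=Ar.$$

By a volume argument, the ball of radius $60A\sqrt r$ contains $(6A)^r\le k$ points at mutual distance at least $10\sqrt r$. Polynomials of degree below $D$ form a space of dimension at most $(2eA)^r<(6A)^r$. Some $\mu$ of norm one on these points therefore annihilates them all. Moreover, $\lambda\|h\|_2^2\le3600\lambda A^2r\le D/e^2$.

Markov's inequality gives $\Pr(\|T-H\|_2\ge5\sqrt r)\le1/25$. Decoding to the nearest state shows that the Bayes error is at most $1/25$, so $\|P_\mu\|\ge0.92$. The excess error exceeds $0.4$ unless $n>e^{D/2}/15$, and $D\ge c\log k/(\lambda\log(1/\lambda))$.

*Dependence on $\epsilon$.* Put $r=1$, $\xi=\sqrt{\log(1/\epsilon)}$ and $D=\lfloor\xi^2/(20\lambda)\rfloor$. Use the $D+1\le k$ states

$$h_j=\frac{\pi(j-D/2)}{\xi},\qquad\mu_j=(-1)^j\binom Dj2^{-D},\qquad j=0,\dots,D.$$

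This finite difference annihilates polynomials of degree below $D$, and $\lambda h_j^2\le\pi^2D/80\le D/e^2$.

As $L\to\infty$, the law of $T$ in state $h$ tends to $N(h,1)$. Hence $|P_\mu(e^{i\xi T})|\to e^{-\xi^2/2}=\sqrt\epsilon$. For large $L$, the excess error is at least $0.4\sqrt\epsilon>\epsilon$ unless $n>e^{D/2}/15$. $\square$

### 4.2 Validity of Assumptions

The proof of Theorem 6 uses Assumption 2 only through the identities (1). If each holds up to $\ell_1$ error $\eta/20$, then Theorem 6 and Corollary 7 remain true with different constants.

This covers continuous hidden states. Consider a topic model with $r$ topics satisfying Assumption 3. Allow any distribution of topic proportions and any mean label as a function of those proportions.

On documents of length at most $N$, the measures in (1) are determined by at most $2(N+1)^r$ moments. By Carathéodory's theorem, a model with $k\le2(N+1)^r+1$ states matches these moments. Its states are mixtures of topics, so they inherit $B$. They also inherit $\lambda$, by conditioning on the topic of a word.

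Taking $N=C(L+\log(2/\eta))$ makes longer documents negligible. Substituting into Theorem 6 shows that

$$\Big(\frac{(2+L)\,r\kappa}{\alpha\epsilon}\Big)^{Cr/\alpha}$$

source labels suffice. Exponential dependence on $r$ is necessary. For large $L$, the first example in Theorem 8 lies in a simplex of $r+1$ topics and needs $e^{cr/\lambda}/15$ labels.

### 4.3 What Remains Open

For bounded $B$, the exponent of $1/\epsilon$ is optimal up to a constant, and the exponent of $k$ up to a factor $O(\log(1/\lambda))$. For unbounded $B$, there is a gap between $1/\lambda$ and $1/\lambda^2$. We have not optimized the absolute constants.

The results concern sample size. The supervised step is convex, but the estimator in Corollary 7 uses exhaustive search. Any efficient method that fits a $k$-state model in $\ell_1$ can replace it.

## 5 Conclusion

In hidden state models, polynomially many source labels suffice to use novel features as well as the Bayes predictor does, provided the shared features carry a constant fraction of the information. This requires no linearity, no given projection and no recovery of the states. The coverage eigenvalue of the linear theory still governs the cost, now through the exponent.

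## References

[1] J. Blitzer, S. Kakade, and D. Foster. Domain adaptation with coupled subspaces. In *AISTATS*, 2011.

[2] R. Ando and T. Zhang. Two-view feature generation model for semi-supervised learning. In *ICML*, 2007.

[3] S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira. Analysis of representations for domain adaptation. In *NIPS*, 2007.

[4] J. Blitzer, R. McDonald, and F. Pereira. Domain adaptation with structural correspondence learning. In *EMNLP*, 2006.

[5] R. Carroll, A. Delaigle, and P. Hall. Nonparametric prediction in measurement error models. *JASA*, 2009.

[6] A. De, M. Saks, and S. Tang. Noisy population recovery in polynomial time. In *FOCS*, 2016.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

[9] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. In *NeurIPS*, 2019.

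[10] J. HaoChen, C. Wei, A. Kumar, and T. Ma. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. In *NeurIPS*, 2022.

[11] W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

[12] S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *STOC*, 2015.

[13] A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.

[14] Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In *COLT*, 2009.

[15] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

[16] K. Nigam, A. McCallum, S. Thrun, and T. Mitchell. Text classification from labeled and unlabeled documents using EM. *Machine Learning*, 2000.

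[17] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[18] Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*, 2014.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[20] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[21] C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive estimation reveals topic posterior information to linear models. *JMLR*, 2021.

## A Appendix

### A.1 Proof of Theorem 6

For $\phi\in\Phi$, define

$$\Delta_\phi=\hat P_{\phi\hat\nu}-P_{g\nu},\qquad e_t(\phi)=\mathbb E_t|\phi\cdot\Pi_t-f^*|,\qquad e_s(\phi)=\mathbb E_t|\phi\cdot\Pi_s-f_s^*|.$$

Bayes' rule gives $(\phi\cdot\Pi_t)\hat P_{\hat\nu}=\hat P_{\phi\hat\nu}$, and likewise for shared parts. Both predictions are bounded by $R$. Using (1) and $\|\hat P_{\hat\nu}-P_t\|\le\eta$, we obtain

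$$\big|e_t(\phi)-\|\Delta_\phi\|\big|\le R\eta,\qquad\big|e_s(\phi)-\|[\Delta_\phi]\|\big|\le R\eta.\tag{7}$$

*A good comparator exists.* Apply Lemma 5 to $g$, obtaining $\phi'$. Set its coordinates of magnitude above $R$ to zero, and call the result $\phi^0\in\Phi$. The removed mass is

$$\sum_{j:|\phi'_j|>R}\hat\nu_j|\phi'_j|\le1/R.$$

Hence $\|\Delta_{\phi^0}\|\le\tau+1/R$. By (7) and data processing,

$$e_s(\phi^0)\le\delta_1:=\tau+1/R+R\eta.$$

*The fit is accurate on shared parts.* Fix $z$ and a prediction $y'$, and let $\Gamma=|y'-f_s^*(z)|$. Under the source distribution,

$$\tfrac12\min\{\Gamma,\Gamma^2\}\ \le\ \mathbb E_s\big[\ell(y'-Y)-\ell(f_s^*(z)-Y)\,\big|\,z\big]\ \le\ 3\Gamma.\tag{8}$$

Indeed, when $\Gamma\le1$, all residuals lie in $[-3,3]$, so the middle term equals $\Gamma^2/2$. Convexity extends the lower bound to $\Gamma>1$. The upper bound holds because $\ell$ is $3$-Lipschitz.

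By (8) and Assumption 1, the excess source risk of $\phi^0$ is at most $3\kappa\delta_1$.

For a $3$-Lipschitz loss, weights of Euclidean norm at most $U$, and features of norm at most $1$, empirical risk minimization is within $6U/\sqrt n$ of any fixed comparator in expectation [20, Chapter 26]. Here $U=R\sqrt k$. The expected excess source risk of $\hat\phi$ is therefore at most

$$\delta_2:=3\kappa\delta_1+6R\sqrt{k/n}.$$

For the predictions of $\hat\phi$, Assumption 1 and (8) now give $\mathbb E\,\mathbb E_t\min\{\Gamma,\Gamma^2\}\le2\kappa\delta_2$. Splitting at $\Gamma=1$ and applying Cauchy–Schwarz,

$$\mathbb E\,e_s(\hat\phi)\le\sqrt{2\kappa\delta_2}+2\kappa\delta_2\le(2k\kappa)^C\eta^c.\tag{9}$$

The last step uses $R=\eta^{-1/4}$ and $n\ge1/\eta$.

*Accuracy transfers.* Apply Lemma 5 in the other direction to $\hat\phi$. This gives $\phi''$ with $\sum_h\nu_h\phi_h''^2\le1$. For $\mu=(\phi''-g)\nu/2$, we have

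$$\|\mu\|\le1,\qquad\|\Delta_{\hat\phi}-2P_\mu\|\le\tau.$$

By (7), $\|[P_\mu]\|\le e_s(\hat\phi)+\delta_1$. Theorem 4, applied to the true states, and (7) yield

$$e_t(\hat\phi)\le2(2k)^C\big(e_s(\hat\phi)+\delta_1\big)^{\alpha/1260}+\delta_1.$$

Take expectations, and use Jensen's inequality and (9). The right side is then at most $(2k\kappa)^C\eta^{c\alpha}$. Clipping can only move the prediction closer to $f^*$. $\square$

### A.2 An Inequality on the Lens

**Lemma 9.** *If $a=\beta+i\gamma\in\Omega$, $0<b\le\beta^2/100$ and $u\ge-1$, then $|1+au|\le(1+bu)^{\beta/b}$.*

*Proof.* Let $p=2\beta/b$, which exceeds $2$. We have $|1+au|^2=1+2\beta u+|a|^2u^2$. Taylor's formula gives

$$(1+bu)^p=1+2\beta u+J(u)u^2,\qquad J(u)=p(p-1)b^2\int_0^1(1-y)(1+buy)^{p-2}\,dy.$$

The function $J$ is nondecreasing on $[-1,\infty)$. It therefore suffices to prove $|a|^2\le J(-1)$, which is the claim at $u=-1$.

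On $\Omega$ we have $|\gamma|\le\beta(1-\rho\beta)$, so

$$|1-a|^2\le1-2\beta+2\beta^2-1.9\beta^3+0.9025\beta^4.$$

Since $b\le1/2$, we have $\log(1-b)\ge-b-b^2$. Thus

$$(1-b)^p\ge e^{-2\beta}-2\beta b\ge1-2\beta+2\beta^2-\tfrac43\beta^3+\tfrac23\beta^4-\tfrac4{15}\beta^5-\tfrac1{50}\beta^3.$$

Subtracting,

$$(1-b)^p-|1-a|^2\ge\beta^3\,(0.546-0.236\beta-0.267\beta^2).$$

The last factor decreases in $\beta$ and is positive at $\beta=20/19$. $\square$
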